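\documentclass{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of stability and sample error bounds\\ for learned sparsity-promoting regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria studied how to learn the synthesis operator of an $\ell^1$ regularizer for a linear inverse problem in Hilbert spaces. They proved that the reconstruction is well defined, that it is Lipschitz in the operator, and that empirical risk minimization satisfies a sample error bound. We give a short, elementary proof of these results under the same hypotheses. Two truncations of one compact operator reduce the variational problem exactly to a strongly convex problem on a fixed space $\R^N$. Existence is then immediate, and a single comparison of two minimizers gives both uniqueness and stability. As a by-product, the excess risk for a sample of size $m$ is $O(m^{-1/2})$ with high probability for every admissible class, whatever its covering numbers.
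\end{abstract}

\section{Problem setting and main contributions}\label{sec:intro}

Let $X$ and $Y$ be real separable Hilbert spaces and let $A\colon X\to Y$ be bounded and linear. The task is to recover $x$ from
\begin{equation}\label{eq:model}
y=Ax+\varepsilon .
\end{equation}
We work in the framework of Alberti et al.\ \cite{ADHLRS}, whose statistical model is as follows.

\begin{assumption}\label{ass:stat}
The random variables $x\in X$ and $\varepsilon\in Y$ are independent and square-integrable. The noise $\varepsilon$ is centered, and its covariance $\Se$ is known and injective.
\end{assumption}

Write $\mathcal L(\ell^2,X)$ for the bounded operators from $\ell^2$ to $X$, with the operator norm. A \emph{synthesis operator} $B\in\mathcal L(\ell^2,X)$ determines the reconstruction
\begin{equation}\label{eq:inner}
R_B(y)=B\,\argmin_{u\in\ell^2}J_{B,y}(u),\qquad J_{B,y}(u)=F_{B,y}(u)+\|u\|_1,
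\end{equation}
where
\[
F_{B,y}(u)=\tfrac12\|\Se^{-1/2}ABu\|^2-\ip{y}{\Se^{-1}ABu}.
\]
Here $\|\cdot\|_1$ is the $\ell^1$ norm, equal to $+\infty$ outside $\ell^1$. Norms without a subscript are Hilbert space norms or operator norms. The hypotheses that give a meaning to \eqref{eq:inner} are listed in Section~\ref{sec:det}.

The operator $B$ is to be chosen from a class $\cB$ on the basis of $m$ independent copies $z_j=(x_j,y_j)$ of $z=(x,y)$. The loss, the expected loss and the empirical risk are
\[
f_B(z)=\|R_B(y)-x\|^2,\qquad L(B)=\E f_B(z),\qquad \widehat L(B)=\frac1m\sum_{j=1}^m f_B(z_j).
\]
We denote by $B^\star$ and $\widehat B$ minimizers over $\cB$ of $L$ and $\widehat L$. The main theorem of \cite{ADHLRS} bounds the \emph{excess risk} $L(\widehat B)-L(B^\star)$ in probability. Most of its proof goes into showing that $R_B(y)$ exists, is unique, and is Lipschitz in $B$.

\subsection*{Motivation}

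Two features make \eqref{eq:inner} delicate. Since $y$ need not lie in the range of $\Se^{1/2}$, the term $F_{B,y}$ may be unbounded below. Moreover, $J_{B,y}$ is not strongly convex on $\ell^2$.

The proof in \cite{ADHLRS} handles both points in infinite dimensions. It bounds the sublevel sets through an auxiliary modulus constructed by contradiction, and it obtains a minimizer by weak-$*$ compactness. A further weak compactness argument controls the tails of the optimal subgradients. The central step is then a quadratic growth inequality for $J_{B,y}$ on each sublevel set, uniform in $B$, from which uniqueness and stability are deduced.

Such an inequality treats all directions in $\ell^1$, whereas stability only involves differences of minimizers. We show at the outset that, on the set $\{J_{B,y}\le0\}$, deleting all coordinates beyond a fixed index $N$ lowers the functional. This fact does not presuppose a minimizer, and it moves the whole problem, existence included, to $\R^N$. There the functional is strongly convex. As a result, the auxiliary modulus, the weak compactness arguments, the analysis of subgradients and the growth inequality are no longer needed.

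\subsection*{Main contributions}

\begin{enumerate}
\item We reduce \eqref{eq:inner} to $\R^N$, uniformly in $B$ and in bounded $y$ (Proposition~\ref{prop:reduction}). This gives short proofs of well-posedness and stability, the latter jointly in $B$ and $y$ (Theorems~\ref{thm:wp} and~\ref{thm:stab}).
\item We deduce the sample error bound (Theorem~\ref{thm:sample}). Beyond basic Hilbert space theory, the only result quoted up to this point is Hoeffding's inequality. These three theorems carry the same numbers as their counterparts in \cite{ADHLRS}.
\item As a supplement, which is not used in the proofs above, we show that the same reduction removes the covering numbers from the bound (Theorem~\ref{thm:free}).
\end{enumerate}

\subsection*{Comparison with earlier work}

The closest work is \cite{ADHLRS}, which extends the study of learned Tikhonov regularizers in \cite{ADLRS}. Its growth inequality \cite[Proposition~2.10]{ADHLRS} is a uniform version of an estimate of Bredies and Lorenz \cite{BL}. We know of no other proof of its results in this generality. Two facts that we prove below also occur there: all minimizers are supported in one finite set (Step~1 of that proposition), and $\Se^{-1/2}AB$ is uniformly bounded below on $\R^N$ \cite[Lemma~2.9]{ADHLRS}. What changes is that the first fact is obtained from a truncation inequality, and that this inequality replaces the remaining machinery.

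The individual tools are classical. For a fixed operator, finite support of $\ell^1$-penalized minimizers is well known \cite{BL,LST}. Our coercivity estimate is an inequality of Ehrling type. A similar splitting of the noise term between the penalty and the quadratic term is used by Burger, Helin and Kekkonen \cite{BHK}. Comparing two solutions by adding their variational inequalities is a standard device, found in Lions and Stampacchia \cite{LS}. For the stability of the finite-dimensional Lasso under changes of the matrix, see \cite{MG,BBH}, and for a recent treatment of stability in the data, see \cite{BIJMN}.

The covering argument of Section~\ref{sec:stat} is that of Cucker and Smale \cite{CS}, as in \cite{ADHLRS}. Ratti \cite{Ratti} gives general sample error estimates for learned reconstructions by covering and chaining. Section~\ref{sec:class} instead follows Maurer's treatment of $K$-means clustering \cite[Section~3.2]{Maurer}. Earlier dimension-free bounds for dictionaries with finitely many atoms are in \cite{MP,MG}.

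\section{Results on the deterministic minimization problem \texorpdfstring{\eqref{eq:inner}}{(1.2)}}\label{sec:det}

In this section we prove that \eqref{eq:inner} has a unique solution and that it is stable. All hypotheses are those of \cite{ADHLRS}.

\begin{assumption}[Compatibility]\label{ass:comp}
The covariance $\Se$ is as in Assumption~\ref{ass:stat}, its range contains the range of $A$, and $K:=\Se^{-1}A\colon X\to Y$ is compact.
\end{assumption}

\begin{assumption}[Finite basis injectivity]\label{ass:FBI}
If $u\in\ell^2$ is finitely supported and $ABu=0$, then $u=0$.
\end{assumption}

\begin{thm}\label{thm:wp}
Under Assumptions~\ref{ass:comp} and~\ref{ass:FBI}, the functional $J_{B,y}$ has exactly one minimizer in $\ell^2$ for each $y\in Y$.
\end{thm}

For stability, $B$ ranges over a class of the following kind.

\begin{assumption}[The class $\cB$]\label{ass:class}
The set $\cB\subset\mathcal L(\ell^2,X)$ is nonempty and compact, and Assumption~\ref{ass:FBI} holds for each of its elements.
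\end{assumption}

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{ass:comp} and~\ref{ass:class} hold and let $Q>0$. There is $c_{\rm ST}=c_{\rm ST}(A,\Se,\cB,Q)$ such that
\[
\|R_{B_1}(y_1)-R_{B_2}(y_2)\|\le c_{\rm ST}\bigl(\|B_1-B_2\|+\|y_1-y_2\|\bigr)
\]
whenever $B_1,B_2\in\cB$ and $\|y_1\|,\|y_2\|\le Q$.
\end{thm}

For the rest of the section we fix $\cB$ and $Q$ as in Theorem~\ref{thm:stab} and put $b=\max_{B\in\cB}\|B\|$. This covers the setting of Theorem~\ref{thm:wp}, by taking $\cB=\{B\}$ and $Q>\|y\|$. All constants depend only on $A,\Se,\cB,Q$.

Note that $\Se^{-1/2}A=\Se^{1/2}K$. Expanding the square gives
\begin{equation}\label{eq:expand}
\begin{gathered}
F_{B,y}(v+w)=F_{B,y}(v)+\ip{F'_{B,y}(v)}{w}+\tfrac12\|\Se^{1/2}KBw\|^2,\\
F'_{B,y}(v)=(KB)^*(ABv-y).
\end{gathered}
\end{equation}

\subsection{Reduction to \texorpdfstring{$\R^N$}{finite dimension} and existence of a minimizer}

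We truncate $KB$ once on each side. Let $E_\lambda$ be the spectral projection of $\Se$ for the interval $[0,\lambda)$. Since $\Se$ is injective, $E_\lambda\to0$ pointwise as $\lambda\downarrow0$. Let $P_N$ be the projection of $\ell^2$ onto the span of the first $N$ unit vectors $e_1,\dots,e_N$. We identify this span with $\R^N$.

\begin{lemma}\label{lem:cut}
Uniformly in $B\in\cB$, we have $\|E_\lambda KB\|\to0$ as $\lambda\downarrow0$ and $\|KB(\Id-P_N)\|\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Each $KB$ is compact and $\cB$ is totally bounded, so $\{KBu: B\in\cB,\ \|u\|\le1\}$ is totally bounded. For a finite $\delta$-net $\{v_i\}$ of this set, $\sup_B\|E_\lambda KB\|\le\delta+\max_i\|E_\lambda v_i\|$. Let $\lambda\downarrow0$ and then $\delta\downarrow0$. The second claim follows in the same way, with $(KB)^*$ in place of $KB$ and $\Id-P_N$ in place of $E_\lambda$.
\end{proof}

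The first truncation gives coercivity, and the second removes the tail of $u$.

\begin{proposition}\label{prop:reduction}
There are $r>0$ and $N\in\N$ such that, if $B\in\cB$, $\|y\|\le Q$ and $J_{B,y}(u)\le0$, then
\begin{equation}\label{eq:reduction}
\|u\|_1\le r\qquad\text{and}\qquad J_{B,y}(u)\ge J_{B,y}(P_Nu)+\tfrac12\|u-P_Nu\|_1 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cut}, choose $\lambda>0$ with $Q\|E_\lambda KB\|\le\frac12$ for all $B\in\cB$, and set $r=Q^2/\lambda$. Since $\|(\Id-E_\lambda)v\|\le\lambda^{-1/2}\|\Se^{1/2}v\|$ for $v\in Y$, and $\|u\|\le\|u\|_1$,
\[
\ip{y}{KBu}\le\tfrac12\|u\|_1+\sqrt r\,\|\Se^{1/2}KBu\|\le\tfrac12\|u\|_1+\tfrac12\|\Se^{1/2}KBu\|^2+\tfrac r2 .
\]
Thus $0\ge J_{B,y}(u)\ge\frac12(\|u\|_1-r)$, which is the first claim.

It follows that $\|ABP_Nu-y\|\le D:=\|A\|br+Q$. By Lemma~\ref{lem:cut} again, choose $N$ with $D\|KB(\Id-P_N)\|\le\frac12$ for all $B\in\cB$. For $w=u-P_Nu$ we have $\|u\|_1=\|P_Nu\|_1+\|w\|_1$, so \eqref{eq:expand} gives
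\[
J_{B,y}(u)-J_{B,y}(P_Nu)\ge\ip{ABP_Nu-y}{KBw}+\|w\|_1\ge\tfrac12\|w\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp} (existence)]
On $\R^N$ the functional $J_{B,y}$ is continuous, and the set where it is nonpositive is bounded and contains $0$. Hence it attains a nonpositive minimum on $\R^N$. By \eqref{eq:reduction}, no point of $\ell^2$ has a smaller value.
\end{proof}

Any minimizer $u$ over $\ell^2$ has $J_{B,y}(u)\le J_{B,y}(0)=0$ and $J_{B,y}(u)\le J_{B,y}(P_Nu)$. Therefore \eqref{eq:reduction} also shows that
\begin{equation}\label{eq:where}
u\in\R^N\quad\text{and}\quad\|u\|\le r\qquad\text{for every minimizer $u$ of $J_{B,y}$.}
\end{equation}

\subsection{Uniqueness of the minimizer and stability in \texorpdfstring{$\cB$}{B}}

Put
\[
\mu=\min\bigl\{\|\Se^{1/2}KBd\|^2:\ B\in\cB,\ d\in\R^N,\ \|d\|=1\bigr\}.
\]
The minimum is attained by compactness. It is positive by Assumption~\ref{ass:FBI}, because $\Se^{1/2}KBd=0$ implies $ABd=\Se KBd=0$.

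\begin{proof}[Proof of Theorem~\ref{thm:wp} (uniqueness) and of Theorem~\ref{thm:stab}]
For $i=1,2$, let $u_i$ be any minimizer of $J_{B_i,y_i}$ and write $F_i=F_{B_i,y_i}$. By \eqref{eq:where}, the difference $d=u_1-u_2$ lies in $\R^N$. Compare $u_1$ with $u_1-td$ and $u_2$ with $u_2+td$, use the convexity of $\|\cdot\|_1$, divide by $t$, and let $t\downarrow0$. This gives
\[
\ip{F_1'(u_1)}{d}\le\|u_2\|_1-\|u_1\|_1\le\ip{F_2'(u_2)}{d}.
\]
Consequently,
\begin{equation}\label{eq:compare}
\mu\|d\|^2\le\|\Se^{1/2}KB_1d\|^2=\ip{F_1'(u_1)-F_1'(u_2)}{d}\le\ip{F_2'(u_2)-F_1'(u_2)}{d}.
\end{equation}
If $(B_1,y_1)=(B_2,y_2)$, the right-hand side vanishes, which proves uniqueness.

In general, set $\Delta=\|B_1-B_2\|+\|y_1-y_2\|$. Since $\|u_2\|\le r$, the vector
\[
F_2'(u_2)-F_1'(u_2)=(B_2-B_1)^*K^*(AB_2u_2-y_2)+B_1^*K^*\bigl(A(B_2-B_1)u_2+y_1-y_2\bigr)
\]
has norm at most $\|K\|(2D+b)\Delta$. So \eqref{eq:compare} yields $\|d\|\le\mu^{-1}\|K\|(2D+b)\Delta$, and
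\[
\|B_1u_1-B_2u_2\|\le b\|d\|+r\|B_1-B_2\|\le\bigl(b\mu^{-1}\|K\|(2D+b)+r\bigr)\Delta .\qedhere
\]
\end{proof}

\section{The statistical learning problem}\label{sec:stat}

We now bound the excess risk. As in \cite{ADHLRS}, the signal and the noise are taken to be bounded.

\begin{assumption}\label{ass:bdd}
For some $Q_0>0$, we have $\max\{\|x\|,\|\varepsilon\|\}\le Q_0$ almost surely.
\end{assumption}

We use the results and constants of Section~\ref{sec:det} with $Q=(\|A\|+1)Q_0$. After discarding a null set, $z$ and all the $z_j$ take values in
\[
Z=\{(x,y)\in X\times Y:\ \|x\|\le Q_0,\ \|y\|\le Q\}.
\]
Let $\mathcal N(\cB,\delta)$ be the least number of operator norm balls of radius $\delta$ needed to cover $\cB$.

\begin{thm}\label{thm:sample}
Under Assumptions~\ref{ass:stat}, \ref{ass:comp}, \ref{ass:class} and~\ref{ass:bdd}, the minimum of $L$ over $\cB$ is attained, and almost surely so is that of $\widehat L$. There are $C,C'>0$, depending only on $A,\Se,\cB,Q_0$, such that for all $m\ge1$ and $\eta>0$, with probability at least
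\[
1-\mathcal N(\cB,C\eta)\,e^{-C'm\eta^2},
\]
every minimizer $\widehat B$ of $\widehat L$ satisfies $L(\widehat B)-L(B^\star)\le\eta$.
\end{thm}

This contains \cite[Theorem~3.2]{ADHLRS}, which has $2\mathcal N$ in place of $\mathcal N$. The proof uses Hoeffding's inequality \cite{Hoeffding}: if $\bar\xi$ is the average of $m$ independent random variables with values in an interval of length $a$, then $\Prob[\E\bar\xi-\bar\xi>t]\le e^{-2mt^2/a^2}$ for $t>0$.

\begin{proof}
Let $M=br+Q_0$ and $\Lambda=2Mc_{\rm ST}$. By \eqref{eq:where}, $\|R_B(y)-x\|\le M$ on $Z$. Together with Theorem~\ref{thm:stab}, this shows that each $f_B$ is continuous on $Z$, hence measurable, and that on $Z$
\begin{equation}\label{eq:loss}
0\le f_B\le M^2,\qquad |f_{B_1}-f_{B_2}|\le\Lambda\|B_1-B_2\|.
\end{equation}
Thus $L$ and $\widehat L$ are $\Lambda$-Lipschitz on the compact set $\cB$ and attain their minima.

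Put $C=1/(8\Lambda)$ and $C'=1/(8M^4)$. Cover $\cB$ by $n=\mathcal N(\cB,C\eta)$ balls of radius $C\eta$ and pick a point $B_k\in\cB$ in each. Apply Hoeffding's inequality with $t=\eta/2$ to each $f_{B_k}-f_{B^\star}$, which takes values in $[-M^2,M^2]$. With probability at least $1-ne^{-C'm\eta^2}$,
\[
L(B_k)-L(B^\star)\le\widehat L(B_k)-\widehat L(B^\star)+\eta/2\qquad\text{for all }k\le n.
\]
Any $\widehat B$ is within $2C\eta$ of some $B_k$. Replacing $B_k$ by $\widehat B$ changes each side by at most $\eta/4$, so $L(\widehat B)-L(B^\star)\le\widehat L(\widehat B)-\widehat L(B^\star)+\eta\le\eta$.
\end{proof}

This completes the proof of the three theorems of \cite{ADHLRS}.

\section{On the role of the parameter class \texorpdfstring{$\cB$}{B}}\label{sec:class}

To turn Theorem~\ref{thm:sample} into a rate, one has to estimate covering numbers. Under the condition $\log\mathcal N(\cB,\delta)\lesssim\delta^{-1/s}$, the rate obtained in \cite[Corollary~3.3]{ADHLRS} is $m^{-s/(2s+1)}$. As noted there, the chaining argument of \cite{Ratti} gives $m^{-1/2}$ in expectation when $s>1/2$. By \eqref{eq:where}, however, the loss depends on $B$ only through finitely many inner products, and no such condition is needed.

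\begin{thm}\label{thm:free}
Under the hypotheses of Theorem~\ref{thm:sample}, there are $\alpha_1,\alpha_2>0$, depending only on $A,\Se,\cB,Q_0$, such that for all $m\ge1$ and $\tau>0$, with probability at least $1-e^{-\tau}$, every minimizer $\widehat B$ of $\widehat L$ satisfies
\[
L(\widehat B)-L(B^\star)\le\frac{\alpha_1+\alpha_2\sqrt\tau}{\sqrt m}.
\]
\end{thm}

We quote three standard inequalities. In them, $\sigma_j$ and $\sigma_{ji}$ are independent uniform signs, independent of the sample. All suprema over $\cB$ below are of continuous functions, so they may be taken over a countable dense subset.
\begin{itemize}
\item[(a)] \emph{Symmetrization} \cite[Lemma~26.2]{SSBD}. For a uniformly bounded family of losses,
\[
\E\sup_B\,(L-\widehat L)(B)\le\frac2m\,\E\sup_B\sum_j\sigma_jf_B(z_j).
\]
\item[(b)] \emph{Vector contraction} \cite[Theorem~3]{Maurer}. Let $S$ be countable. Suppose that $\psi_j\colon S\to\R$ and $\phi_j\colon S\to\R^p$, $j\le m$, satisfy $\psi_j(s)-\psi_j(s')\le\|\phi_j(s)-\phi_j(s')\|$ for all $s,s'\in S$. Then
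\[
\E\sup_s\sum_j\sigma_j\psi_j(s)\le\sqrt2\,\E\sup_s\sum_{j,i}\sigma_{ji}\phi_j(s)_i .
\]
\item[(c)] \emph{Bounded differences} \cite{McD}. If a function $W$ of $m$ independent random variables changes by at most $c$ when one variable is changed, then $\Prob[W>\E W+t]\le e^{-2t^2/(mc^2)}$ for $t>0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Step 1.} For $B\in\cB$, $z=(x,y)\in Z$ and $k,l\le N$, define
\[
G_{kl}=\ip{KBe_k}{ABe_l},\quad g_k=\ip{KBe_k}{y},\quad H_{kl}=\ip{Be_k}{Be_l},\quad h_k=\ip{Be_k}{x}.
\]
Collect these $p=2N^2+2N$ numbers in a vector $\Phi_B(z)\in\R^p$. For $v\in\R^N$,
\begin{equation}\label{eq:gram}
P_NF'_{B,y}(v)=Gv-g,\qquad \|Bv-x\|^2=\ip{Hv}{v}-2\ip{h}{v}+\|x\|^2 .
\end{equation}
Given $B_1,B_2\in\cB$, let $u_i$ minimize $J_{B_i,y}$ and put $\delta=\|\Phi_{B_1}(z)-\Phi_{B_2}(z)\|$. By \eqref{eq:where}, \eqref{eq:compare} and the first identity in \eqref{eq:gram}, we have $\|u_1-u_2\|\le(r+1)\delta/\mu$. Adding and subtracting $\|B_1u_2-x\|^2$ and using the second identity, we get
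\begin{equation}\label{eq:features}
|f_{B_1}(z)-f_{B_2}(z)|\le2Mb\|u_1-u_2\|+(r^2+2r)\delta\le\kappa\delta,
\end{equation}
where $\kappa=2Mb(r+1)/\mu+r^2+2r$.

\emph{Step 2.} Each coordinate of $\Phi_B(z)$ has the form $\ip{a_i(B)}{\zeta_i(z)}$, where $\zeta_i(z)$ is $1\in\R$, $x\in X$ or $y\in Y$. Both factors have norm at most $\beta=\max\{1,Q,b,b\|K\|,b^2\|K\|\|A\|\}$. For a fixed sample, orthogonality of the signs gives
\[
\E\sup_B\sum_j\sigma_{ji}\Phi_B(z_j)_i\le\beta\,\E\Bigl\|\sum_j\sigma_{ji}\zeta_i(z_j)\Bigr\|\le\beta^2\sqrt m .
\]
By \eqref{eq:features}, we may apply (b) with $\psi_j(B)=f_B(z_j)$ and $\phi_j(B)=\kappa\Phi_B(z_j)$. Summing over $i$ and using (a), we obtain $\E\sup_B(L-\widehat L)(B)\le\alpha_1/\sqrt m$ with $\alpha_1=2\sqrt2\,\kappa p\beta^2$.

\emph{Step 3.} Since $\widehat L(\widehat B)\le\widehat L(B^\star)$, the excess risk is at most
\[
W=\sup_B\,(L-\widehat L)(B)-(L-\widehat L)(B^\star).
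\]
The last term is centered, so $\E W\le\alpha_1/\sqrt m$. By \eqref{eq:loss}, changing one $z_j$ changes $W$ by at most $2M^2/m$. Now (c) with $t=M^2\sqrt{2\tau/m}$ proves the theorem with $\alpha_2=\sqrt2M^2$.
\end{proof}

Theorem~\ref{thm:free} implies \cite[Corollary~3.3]{ADHLRS}, whose bound for large $m$ is an expression of the same form raised to the power $2s/(2s+1)<1$. The constants still depend on $\cB$ through $b$, $r$, $N$ and $\mu$, and they can be large for severely ill-posed problems. For a small class, Theorem~\ref{thm:sample} may therefore give the better numerical bound.

\end{document}
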